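# Lipschitz stability in state-constrained optimal control: counterexamples and an exact characterization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Malanowski (2007a) stated that four conditions characterize Lipschitz stability and directional differentiability of solutions and multipliers in optimal control with a scalar state constraint. We show by examples that three of them are not necessary, among them the strengthened Legendre–Clebsch condition. We then find necessary and sufficient conditions in the same setting: the perturbations are small in a Lipschitz norm, the estimates are in $L^2$, and the stationary points obey a common, sufficiently large Lipschitz bound. The cost and the dynamics are $C^3$, the constraint is $C^4$, and the contact set is arbitrary. One of the new conditions is convexity of the Hamiltonian in the control *near* the reference trajectory. No condition *along* that trajectory can replace it: a stable and an unstable problem may have the same derivatives of all orders there. For polynomial costs, deciding stability is co-NP-hard.

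**Keywords:** optimal control, state constraints, Lipschitz stability, Legendre–Clebsch condition, necessary and sufficient conditions.

## 1. Introduction

A stability theorem in optimal control gives conditions under which solutions and Lagrange multipliers are Lipschitz functions of a parameter. Its hypotheses cannot be improved once they are known to be necessary. For control constraints, necessity was proved by Dontchev and Malanowski (2000).

For first order state constraints, stability in $L^2$ was obtained by Malanowski (1995) and by Dontchev and Hager (1998), and under weaker coercivity by Malanowski (2007b). Bonnans and Hermant (2008) characterized stability with uniform quadratic growth for finitely many junction points. Hermant (2009) used coercivity relative to the support of the multiplier for second order constraints. All these results rest on the strengthened Legendre–Clebsch condition.

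Theorem 2 of Malanowski (2007a) asserts that a stability property (H) is equivalent to four conditions at the reference solution. They are inactivity at the initial time (A1), linear independence (A2), the strengthened Legendre–Clebsch condition (A3), and coercivity (A4). We show that only (A1) is necessary, and we determine how far the other three can be weakened.

The main change concerns (A3). The control Hessian may be singular, even on whole intervals, where the multiplier has a uniformly positive density. In exchange, the Hamiltonian must be convex in the control at nearby states and adjoint variables. As a result, (H) has no characterization by derivatives at the reference solution. We also find that the differentiability required in (H) follows from its other requirements.

We treat one state constraint and a fixed initial state, and we use one more derivative of the data than Malanowski (2007a). Solutions are local in the $L^\infty$ sense.

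Section 2 introduces the problem and both sets of conditions, and Section 3 contains auxiliary results. Sufficiency is proved in Section 4 and necessity in Section 5, which ends with the characterization (Theorem 2). Section 6 gives the counterexamples and the complexity bound (Theorem 3).

## 2. Optimal control problem and assumptions

Functions of time are defined on $[0,1]$, and neighborhoods of times are relative to $[0,1]$. Norms in products and in Sobolev spaces are sums. The parameter $h=(h_1,\dots,h_4)$ has values in $\mathbb R^n\times\mathbb R^m\times\mathbb R^n\times\mathbb R$, and
$$Z=L^2\times L^2\times L^2\times W^{1,2},\qquad H=W^{1,\infty}\times W^{1,\infty}\times W^{1,\infty}\times W^{2,\infty}.$$
For $h\in H$ consider the problem
$$
(\mathrm O)_h\qquad
\begin{aligned}
&\text{minimize } F(x,u)=\int_0^1\varphi\,dt,\qquad \varphi:=\varphi_0(x,u)-\langle h_1,x\rangle-\langle h_2,u\rangle,\\
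&\text{subject to } \dot x=f:=f_0(x,u)-h_3,\quad x(0)=0,\quad z:=\vartheta_0(x)-h_4\le0 .
\end{aligned}
$$
A *local solution* is optimal among the feasible pairs whose controls are close to its own in $L^\infty$. Put
$$g=D\vartheta_0(x)f-\dot h_4,\qquad \mathcal H=\varphi+\langle p,f\rangle+\kappa g,$$
so that $\dot z=g$. A *stationary point* is a quadruple $w=(x,u,p,\kappa)$ such that $(x,u)$ is feasible and
$$-\dot p=\mathcal H_x,\quad p(1)=0,\quad \mathcal H_u=0,\quad \kappa(t)=\eta([t,1]), \tag{1}$$
where $\eta\ge0$ is a finite measure on $(0,1]$ carried by $\{z=0\}$. By Fubini's theorem,
$$\int_0^1\kappa\dot\psi\,dt=\int\psi\,d\eta\qquad(\psi\in W^{1,2},\ \psi(0)=0). \tag{2}$$

We use the norm $\|w\|=\|x\|_{1,2}+\|u\|_2+\|p\|_{1,2}+\|\kappa\|_2$. Let $W_\sigma$ be the set of all $w$ for which $\dot x,u,\dot p,\kappa$ are Lipschitz with constant $\sigma$. For a stationary point in $W_\sigma$ we have $\eta=\nu\,dt+\kappa(1)\delta_1$, where $\nu=-\dot\kappa$. The elementary inequality
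$$\|\psi\|_\infty\le C\big(\|\dot\psi\|_\infty^{1/3}\|\psi\|_2^{2/3}+\|\psi\|_2\big) \tag{3}$$
shows that convergence in $W_\sigma$ entails uniform convergence of $w,\dot x,\dot p$.

Our standing assumptions are:

**(I)** $\varphi_0,f_0\in C^3$ and $\vartheta_0\in C^4$.

**(II)** For some $\hat h\in H$ and $\hat\sigma<\infty$, a stationary point $\hat w\in W_{\hat\sigma}$ of $(\mathrm O)_{\hat h}$ is given.

For $\sigma>\hat\sigma$ we study two properties.

**(L$_\sigma$)** There are $\theta,\tau,\ell>0$ such that, for $\|h-\hat h\|_H<\theta$, problem $(\mathrm O)_h$ has exactly one stationary point $w_h\in W_\sigma$ with $\|w_h-\hat w\|<\tau$. The pair $(x_h,u_h)$ is a local solution, and on this ball of parameters
$$\|w_{h'}-w_{h''}\|\le\ell\|h'-h''\|_Z. \tag{4}$$

**(H$_\sigma$)** In addition, $(w_{h+sd}-w_h)/s$ converges in norm as $s\downarrow0$, for every $h$ in the ball and every $d\in H$.

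**Remark 1.** (H$_\sigma$) is property (H) of Malanowski (2007a), with $\kappa=\dot\mu$ and $W_\sigma=\Xi\times\Lambda$. The additional component $\mu(0)$ used there equals $\kappa(0)$ when $z(0)<0$. When $\hat z(0)=0$, both formulations fail, since lowering $h_4$ destroys feasibility.

Along the reference point put $A=f_x$, $B=f_u$, $a=g_x$, $b=g_u$ and $R=\mathcal H_{uu}$. These functions are Lipschitz in $t$, and $a,b$ are rows. Second derivatives of $\mathcal H$ without arguments are also taken at the reference point. For $v\in L^2$ let $y=y[v]$ solve $\dot y=Ay+Bv$, $y(0)=0$, and put
$$\zeta[v]=D\vartheta_0(\hat x)y,\qquad Q(v)=\int_0^1\big(\langle y,\mathcal H_{xx}y\rangle+2\langle v,\mathcal H_{ux}y\rangle+\langle v,Rv\rangle\big)dt .$$
Then $\dot\zeta[v]=ay+bv$. The bilinear form of $Q$ is written $Q(\cdot,\cdot)$. Define
$$M=\{\hat z=0\},\qquad T=\{\hat z=\dot{\hat z}=0\},\qquad S=\operatorname{supp}\hat\eta .$$
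Let $N$ be the open set of times near which $\hat\nu$ is essentially bounded below by a positive constant, with $t=1$ excluded if $\hat\kappa(1)=0$. Then $N\subset S\cap T$. If $\hat z(0)<0$, then $M\setminus T\subset\{1\}$. We call the case $1\in M\setminus T$ *transversal*. In that case $\dot{\hat z}(1)>0$.

In this notation, the conditions of Malanowski (2007a) read:

- **(A1)** $\hat z(0)<0$.
- **(A2)** $b\ne0$ on $M$.
- **(A3)** $R$ is positive definite on $[0,1]$.
- **(A4)** For some $\alpha>0$, $Q$ is coercive on the space of all $v$ such that $\zeta[v]=0$ on $N_\alpha=[0,1]\setminus\overline{\{\hat\nu\le\alpha\}}$ and $\hat\kappa(1)\zeta[v](1)=0$.

We replace them by the following conditions.

- **(B1)** $\hat z(0)<0$.
- **(B2)** $b\neq0$ on $T$. In the transversal case, some $v\in L^2$ satisfies $\zeta[v]=0$ on $T$ and $\zeta[v](1)=1$.
- **(B3)** $R(t)$ is positive definite for $t\notin N$.
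- **(B4)** For some $\gamma>0$, $Q(v)\ge\gamma\|v\|_2^2$ on $\mathcal E=\{v\in L^2:\zeta[v]=0\text{ on }S\}$.
- **(B5)** There is $\epsilon_0>0$ such that $\mathcal H_{uu}(x,u,p,\kappa)$ is positive semidefinite whenever, for some $t\in[0,1]$,
$$|x-\hat x(t)|,\ |u-\hat u(t)|,\ |\kappa-\hat\kappa(t)|\le\epsilon_0,\qquad |p-\hat p(t)|\le\epsilon_0(1-t).$$

The matrix $\mathcal H_{uu}$ depends only on $x$, $u$ and $p+\kappa D\vartheta_0(x)^*$.

## 3. Auxiliary results

Increments from the reference point are written $\delta x,\delta u$, and so on. *Near the reference point* means that $\sigma$ is fixed, $w\in W_\sigma$, and $\|\delta w\|+\|\delta h\|_H$ is small.

For a feasible pair of $(\mathrm O)_{\hat h}$, integration by parts and (2) give
$$F(x,u)-F(\hat x,\hat u)=\int_0^1\big(\mathcal H(x,u)-\mathcal H(\hat x,\hat u)-\mathcal H_x(\hat x,\hat u)\delta x\big)dt+\int|z|\,d\hat\eta, \tag{5}$$
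where $\mathcal H$ is formed with $\hat p,\hat\kappa,\hat h$.

Next, differentiate $\mathcal H_u=0$ in $t$ at a stationary point $w\in W_\sigma$, and subtract the same equation for $\hat w$. Since $\dot u$ and $\nu$ are bounded by $\sigma$,
$$R\,\delta\dot u-b^*\delta\nu=\delta\dot h_2+o(1)\quad\text{in }L^\infty,\text{ as }w\to\hat w. \tag{6}$$
If also $h\to\hat h$ in $H$, differentiation of $\dot z=g$ gives
$$b\,\delta\dot u=\delta\ddot z+o(1)\quad\text{in }L^\infty. \tag{7}$$

**Lemma 1.** *Assume (B1).*

*(i) If $\eta_j\ge0$ and $\eta_j([\cdot,1])\to\hat\kappa$ in $L^2$, then $\operatorname{dist}(t,\operatorname{supp}\eta_j)\to0$ uniformly for $t\in S$.*

*(ii) Let $U$ be a neighborhood of $T$. If $z$ is sufficiently close to $\hat z$ in $C^1$ and $z\le0$ on $U\cup M$, then $z<0$ elsewhere.*

*Proof.* For (i), apply (2) to finitely many nonnegative functions with small supports whose positivity sets cover $S$. In (ii), uniform closeness suffices away from $M$. In the transversal case, $z$ is strictly increasing near $1$ and $z(1)\le0$. ∎

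Let $[\psi]_j=\max(-1/j,\min(\psi,1/j))$. For $\psi\in W^{1,2}$ we have $[\psi]_j\to0$ in $W^{1,2}$, because $\dot\psi=0$ a.e. on $\{\psi=0\}$.

**Lemma 2.** *Assume (B1) and (B2). For small $\delta>0$, let $U$ be the closed $\delta$-neighborhood of $T$, and put $U_*=U\cup M$.*

*(i) There is a bounded linear operator $G:W^{1,2}\to L^2$ that maps $W^{1,\infty}$ into $L^\infty$ and satisfies $\zeta[G\psi]=\psi$ on $U_*$.*

*(ii) If $\zeta[v]=0$ on $M$, then $v$ is an $L^2$-limit of bounded controls $v_j$ such that $\zeta[v_j]$ vanishes on a neighborhood of $M$ in $U_*$.*

*Proof.* Let $U_0,U_1$ be the closed $\delta_0$- and $2\delta_0$-neighborhoods of $T$. Choose $\delta_0$ so that $0\notin U_1$, $U_1\cap M=T$ and $b\ne0$ on $U_1$. Take a smooth $\chi_0$ equal to $1$ on $U_0$ and to $0$ outside $U_1$.

Set $v=0$ outside $U_1$. On the finitely many components $[t_1,t_2]$ of $U_1$, taken from left to right, use the feedback
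$$v=b^*(\dot\xi-ay)/|b|^2,\qquad \xi=\chi_0\psi+(1-\chi_0)\zeta(t_1).$$
Then $\zeta=\xi$ on each component. This defines an operator $G_0$ with the properties in (i), but with $U_0$ in place of $U_*$.

Suppose $\zeta[v]=0$ on $T$. Choose bounded $\bar v_j\to v$ with $\|\zeta[\bar v_j-v]\|_\infty<1/j$, and put
$$v_j=\bar v_j-G_0\big[\zeta[\bar v_j]\big]_j . \tag{8}$$
Then $\zeta[v_j]=0$ near $T$. The derivative of the truncated function vanishes outside $\{|\zeta[v]|\le2/j\}$ and hence tends to zero in $L^2$. Thus $v_j\to v$.

If $M=T$, take $G=G_0$. Otherwise, (B2) and (8) give a bounded $v_0$ with $\zeta[v_0](1)=1$ and $\zeta[v_0]=0$ on $U$, for small $\delta$. Take
$$G\psi=G_0\psi+\big(\psi(1)-\zeta[G_0\psi](1)\big)v_0.$$
Formula (8), with $G$ in place of $G_0$, proves (ii). ∎

**Lemma 3.** *If (B1) and (B2) hold, they also hold at all stationary points near the reference point.*

*Proof.* Continuity and Lemma 1(ii) give everything except the second part of (B2). Suppose the perturbed point is transversal, so that $1\in M$.

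If $1\in T$, the perturbed $b$ is nonzero near $1$, and a control supported near $1$ has the required property. If $1\notin T$, use the map $v\mapsto\zeta[v]|_{U_*}$. It is onto the Banach space of restrictions of $W^{1,2}$ functions to $U_*$, and surjectivity persists under perturbations that are small in operator norm. ∎

## 4. Sufficient conditions for stability and sensitivity

Throughout this section (B1)–(B5) hold. The set where $R$ is singular is a compact subset of $N$. Choose a smooth $\chi:[0,1]\to[0,1]$ equal to $1$ near that set, with $K=\operatorname{supp}\chi\subset N$. Let $K'\subset N$ be a closed $\delta'$-neighborhood of $K$, with $\delta'>0$. These sets may be empty. For some $\alpha>0$,
$$\hat z=0\ \text{ and }\ \hat\nu\ge\alpha\ \text{ a.e. on }K',\qquad \hat\kappa(1)>0\ \text{ if }1\in K'. \tag{9}$$

Let $(\widetilde{\mathrm O})_h$ be the problem obtained by adding $\frac12\chi g^2$ to the integrand of the cost. Since $\chi\hat g=0$, the point $\hat w$ is stationary for $(\widetilde{\mathrm O})_{\hat h}$, and
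$$\widetilde{\mathcal H}=\mathcal H+\tfrac12\chi g^2,\qquad \widetilde R=R+\chi b^*b,\qquad \widetilde Q(v)=Q(v)+\int_0^1\chi\,\dot\zeta[v]^2dt .$$
Put $I(v)=\int|\zeta[v]|\,d\hat\eta$. For $t_0<1$ we use the concentrating functions
$$\psi_\delta(t)=\delta^{-1/2}\psi_1((t-t_0)/\delta),\qquad \psi_1\in C_c^\infty(0,1),\quad\|\psi_1\|_2=1. \tag{10}$$

**Lemma 4.** *On $N$, the matrix $R$ is positive definite on $\ker b$. The matrix $\widetilde R$ is positive definite on $[0,1]$. There are $\gamma_0,C_0>0$ such that*
$$\widetilde Q(v)+C_0I(v)^2\ge\gamma_0\|v\|_2^2\qquad(v\in L^2). \tag{11}$$

*Proof.* Let $t_0\in N$, $t_0<1$, and $e\in\ker b(t_0)$. Let $\Pi(t)$ be the orthogonal projector onto $\ker b(t)$, and put $v_\delta=\psi_\delta\Pi e$. Then $y[v_\delta]\to0$ uniformly, so $\zeta[v_\delta]\to0$ in $W^{1,2}$. Applying (B4) to $v_\delta-G\zeta[v_\delta]$ gives $\langle e,R(t_0)e\rangle\ge\gamma|e|^2$. Continuity covers $t_0=1$. Since $R\ge0$ by (B5), it follows that $\widetilde R>0$.

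Thus $\widetilde Q$ is the sum of the square of an equivalent Hilbert norm and a weakly sequentially continuous form. If (11) fails, there are unit vectors $v_j\rightharpoonup v$ with $\widetilde Q(v_j)+jI(v_j)^2\le1/j$. Then $v\in\mathcal E$ and $\widetilde Q(v)\le0$, so $v=0$. This forces $\int\langle v_j,\widetilde Rv_j\rangle dt\to0$, a contradiction. ∎

By Lemma 4, the equations
$$bc=1,\qquad Rc=\beta b^* \tag{12}$$
determine Lipschitz functions $c$ and $\beta$ on $K'$, and $\beta=\langle c,Rc\rangle\ge0$.

The next lemma shows that the boundary arcs on which $R$ degenerates cannot break up.

**Lemma 5.** *Near the reference point, $(\mathrm O)_h$ and $(\widetilde{\mathrm O})_h$ have the same stationary points. Conditions (B1)–(B5) for $(\mathrm O)_h$ hold at each of them.*

*Proof.* Put $\iota=0$ for the first problem and $\iota=1$ for the second. We have $\widetilde{\mathcal H}_u=\mathcal H_u+\chi\dot z\,g_u^*$, and $\dot z=o(1)$ on $K'$. Hence (6) holds on $K'$ with the extra term $\iota\chi\ddot z\,b^*$ on the left. Multiplying by $c$ and using (7) and (12), we get
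$$(\beta+\iota\chi)\ddot z=\nu-\hat\nu+o(1)\quad\text{in }L^\infty(K'). \tag{13}$$
Where $z<0$ we have $\nu=0$. So (9) and (13) give $\ddot z<0$ a.e. on $K'\cap\{z<0\}$.

By Lemma 1(i), every subinterval of $K'$ of length $\delta'$ contains a zero of $z$. If $1\in K'$, then $\kappa(1)>0$ and so $z(1)=0$. A point of $K$ with $z<0$ would therefore lie in an interval inside $K'$ on which $z$ is negative and concave, with zero end values. This is impossible.

Hence $z=0$ on $K$ and $\chi g=0$, so the two stationarity systems agree. By (13), $\nu\ge\alpha/2$ a.e. on $K$.

Conditions (B1) and (B2) persist by Lemma 3. Condition (B3) persists because $R>0$ outside the interior of $K$, and that interior lies in the perturbed set $N$. Condition (B5) persists because $|\delta p(t)|\le\|\delta\dot p\|_\infty(1-t)$.

For (B4), note that the perturbed $Q$ and $\zeta[\cdot]$ converge in norm to the reference ones. The perturbed support contains $K$ and comes arbitrarily close to every point of $S$. Hence, uniformly for $v$ in the perturbed space $\mathcal E$, both $I(v)^2$ and $\int\chi\dot\zeta[v]^2dt$ are $o(\|v\|_2^2)$. Now (11) gives (B4). ∎

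For $r\in Z$ consider the following linearized system for $\delta w=(y,v,\pi,k)$:
$$
\begin{aligned}
&\dot y=Ay+Bv+r_3,\quad y(0)=0,\qquad z(t)=\hat z(t)+r_4(t)+\int_0^t(ay+bv),\\
&-\dot\pi=\widetilde{\mathcal H}_{xx}y+\widetilde{\mathcal H}_{xu}v+A^*\pi+a^*k+r_1,\quad \pi(1)=0,\\
&0=\widetilde{\mathcal H}_{ux}y+\widetilde Rv+B^*\pi+b^*k+r_2,\\
&z\le0\text{ on }U_*,\qquad \hat\kappa+k=\eta([\cdot,1]),\quad \eta\ge0\text{ carried by }U_*\cap\{z=0\}.
\end{aligned} \tag{14}
$$
Part (ii) below is a scalar version of the regularity result of Hager (1979). Part (iii) follows the polyhedricity argument of Haraux (1977).

**Lemma 6.** *(i) For small $\|r\|_Z$, system (14) has a solution $\Sigma(r)$ that is unique in a fixed neighborhood of zero. The map $\Sigma$ is Lipschitz for the norm of $Z$, and $\Sigma(0)=0$.*

*(ii) There is $\sigma_0>\hat\sigma$ such that $\hat w+\Sigma(r)\in W_{\sigma_0}$ if, in addition, $\|r\|_H\le1$.*

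*(iii) For each $r\in Z$, $\Sigma(sr)/s$ converges in norm as $s\downarrow0$.*

*Proof.* We have $z=\hat z+\zeta_r+\zeta[v]$, where $\zeta_r\in W^{1,2}$ is a bounded linear function of $r$. Put $V=v+G\zeta_r$, so that $z=\hat z+\zeta[V]$ on $U_*$. After elimination of $\pi$, the second and third lines of (14) become
$$\widetilde Q(V,\cdot)+L_r+\int\zeta[\cdot]\,d(\eta-\hat\eta)=0\quad\text{on }L^2, \tag{15}$$
where $L_r$ is linear in $r$ and $\|L_r\|\le C\|r\|_Z$. Testing with $G\psi$ and using (2) bounds $\|k\|_2$. Consequently
$$\|\delta w\|\le C(\|V\|_2+\|r\|_Z). \tag{16}$$
The same bound holds for linear combinations of solutions.

(i) Minimize $\frac12\widetilde Q(V)+L_rV-\int\zeta[V]d\hat\eta$ subject to $\hat z+\zeta[V]\le0$ on $U_*$ and $\|V\|_2\le\varrho$. A minimizer exists by weak lower semicontinuity. On the feasible set the last term equals $I(V)$. For small $\varrho$, (11) therefore bounds the functional below by $\frac12\gamma_0\|V\|_2^2+L_rV$.

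Comparison with $V=0$ gives $\|V\|_2\le C\|r\|_Z<\varrho$. Since $-G1$ is a Slater point for the pointwise constraint, the multiplier rule yields $\eta$ and (15). By (16), this solution is small.

Now take two small solutions, corresponding to $r'$ and $r''$, and put $V=V'-V''$. Complementarity gives $\int\zeta[V]\,d(\eta'-\eta'')\ge0$, so
$$\widetilde Q(V)\le C\|r'-r''\|_Z\|V\|_2.$$
Moreover, $\zeta[V]\ge0$ on $\operatorname{supp}\eta'$ and $\zeta[V]\le0$ on $\operatorname{supp}\eta''$. Given $\delta>0$, Lemma 1(i) shows that both supports come within $\delta$ of each point of $S$, if the solutions are small enough. Thus $I(V)\le C\sqrt\delta\|V\|_2$. For small $\delta$, (11) and (16) give the Lipschitz estimate and uniqueness.

(ii) The monotone function $\kappa=\hat\kappa+k\ge0$ is constant on a fixed initial interval, so its $L^2$ bound gives a uniform bound. Hence $v$ is bounded and $y,\pi$ are Lipschitz, uniformly in $r$. Eliminating $v$ gives
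$$\dot z=\xi-\lambda\kappa,\qquad \lambda=b\widetilde R^{-1}b^*,$$
where $\lambda>0$ on $U$ and $\xi$ is uniformly bounded in $W^{1,\infty}$.

A contact time $t<1$ in $U_*$ is an interior point of $U$, so $\dot z(t-)\ge0\ge\dot z(t+)$. Since $\kappa$ is nonincreasing, it is continuous at $t$ and equals $\xi/\lambda$ there. Between contact times it is constant. Thus $\kappa$ is uniformly Lipschitz, and by (14) so are $v,\dot y,\dot\pi$.

(iii) Let $sV_s$ and $\eta_s$ correspond to $sr$. Let $V$ be the weak limit of $V_s$ along a sequence $s\downarrow0$. We have $\zeta[V_s]\le0$ on $M$ and $\zeta[V_s]\ge0$ on $\operatorname{supp}\eta_s$. By Lemma 1(i),
$$V\in\mathcal C:=\{v\in\mathcal E:\zeta[v]\le0\text{ on }M\}.$$

Suppose $V'\in\mathcal C$ satisfies $\hat z+s\zeta[V']\le0$ on $U_*$ for small $s$. Then $\int\zeta[V_s-V']\,d(\eta_s-\hat\eta)\ge0$, and (15) gives
$$\limsup\widetilde Q(V_s)\le\widetilde Q(V,V')+L_r(V'-V).$$
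Such $V'$ are dense in $\mathcal C$, as the approximations $v-G[\zeta[v]]_j$ show. So the inequality holds for all $V'\in\mathcal C$.

Taking $V'=V$ and using $\widetilde R>0$ gives $V_s\to V$ strongly. Hence $V$ solves a variational inequality for $\widetilde Q$ on $\mathcal C$. Its solution is unique by (B4), so the whole family converges. Estimate (16) gives convergence of the other components. ∎

It remains to prove optimality. This cannot be read off from the modified problem, whose cost is larger than $F$. We remove the degenerate component of the control by integration by parts, an idea due to Goh (1966); see Aronna, Bonnans and Goh (2016) for control-affine problems with a state constraint. Here the nonlinear terms in that component are controlled by (B5).

**Proposition 1.** *Under (B1)–(B5), $(\hat x,\hat u)$ is a local solution of $(\mathrm O)_{\hat h}$.*

*Proof.* Let $(x,u)$ be feasible, with $\epsilon=\|\delta u\|_\infty$ small. Then $\delta x$ and $\delta z$ are $O(\epsilon)$ in $W^{1,\infty}$. Choose a smooth $\chi_1:[0,1]\to[0,1]$ equal to $1$ on $K$ and supported in $K'$. Put
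$$\omega=a\,\delta x+b\,\delta u,\qquad v=\delta u-\chi_1c\,\omega,\qquad y=y[v],\qquad \rho=\|\delta x\|_\infty .$$
With $\mathcal H$ as in (5), define
$$E=\mathcal H(x,u)-\mathcal H(x,\hat u)-\mathcal H_u(x,\hat u)\delta u,$$
$$D=\int_0^1E\,dt+\int|z|\,d\hat\eta,\qquad \Lambda=D+\|v\|_2^2+\rho^2 .$$
By (B5), $E\ge0$. Also $D=O(\epsilon)$. Taylor's formula turns (5) into
$$F(x,u)-F(\hat x,\hat u)=D+\int_0^1\Big(\langle\delta u,\mathcal H_{ux}\delta x\rangle+\tfrac12\langle\delta x,\mathcal H_{xx}\delta x\rangle\Big)dt+O(\epsilon\Lambda). \tag{17}$$

*Step 1: the remainder in the dynamics.* Let $E_f=f(x,u)-f(x,\hat u)-f_u(x,\hat u)\delta u$. Apply (B5) with $p=\hat p(t)+\epsilon_0(1-t)e$, for all unit vectors $e$. This gives
$$\epsilon_0(1-t)|E_f|\le E.$$
We also have $|E_f|\le C\epsilon^2$. Splitting the integral at $1-s$ yields $\|E_f\|_1\le C(\epsilon^2s+D/s)$ for every $s>0$. Hence $\|E_f\|_1\le C\epsilon\sqrt D$. Therefore
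$$\delta\dot x=A\delta x+B\delta u+r,\qquad \delta\dot z=\omega+r_0,\qquad \|r\|_1+\|r_0\|_1=O(\epsilon\sqrt\Lambda), \tag{18}$$
because $r=E_f+O(\epsilon\rho)$ and $r_0=D\vartheta_0(x)E_f+O(\epsilon\rho)$.

*Step 2: integration by parts.* By (9),
$$\int_{K'}|z|\,dt+\chi_1(1)|z(1)|=O(D).$$
On $K'$ both $z$ and $\dot z$ are $O(\epsilon)$. Integrating $(z^2)^{\cdot}=2z\dot z$ on each of its finitely many components gives $\max_{K'}|z|=O(\sqrt{\epsilon D})$.

On $K'$ we have $\omega=\dot z-r_0$. For any fixed Lipschitz vector function $\phi$ on $K'$, integration by parts and (18) give
$$\int_0^1\chi_1\omega\langle\phi,\delta x\rangle\,dt=O(\epsilon\Lambda). \tag{19}$$
The difference $\delta x-y$ solves the linearized equation with forcing $\chi_1Bc(\dot z-r_0)+r$. Integrating by parts in the variation of constants formula, we obtain
$$\|\delta x-y\|_\infty=O(\sqrt{\epsilon\Lambda}). \tag{20}$$
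In particular, $\Lambda\le C(D+\|v\|_2^2)$ for small $\epsilon$. From (17), (19) and (20),
$$F(x,u)-F(\hat x,\hat u)=D+\tfrac12Q(v)-\tfrac12\int_0^1\langle v,Rv\rangle dt+O(\sqrt\epsilon\,\Lambda). \tag{21}$$

*Step 3: convexity.* By (B5),
$$\mathcal H(x,u)\ge\mathcal H(x,\hat u+v)+\mathcal H_u(x,\hat u+v)(\delta u-v).$$
Expanding the right side, with $|v|+|\delta u|=O(\epsilon)$, gives
$$E\ge\tfrac12\langle v,Rv\rangle+\chi_1\omega\langle v,Rc\rangle-C\epsilon(|v|^2+\rho^2).$$
By (12), $\langle v,Rc\rangle=\beta\big((1-\chi_1)\omega-a\delta x\big)$. The first part contributes $\beta\chi_1(1-\chi_1)\omega^2\ge0$, and (19) applies to the second. Hence
$$D\ge\tfrac12\int_0^1\langle v,Rv\rangle dt-C\epsilon\Lambda. \tag{22}$$

On $K$ we have $\dot\zeta[v]=a(y-\delta x)$. On $S$ we have $\zeta[v]=z+O(\sqrt{\epsilon\Lambda})$. Thus $\int\chi\dot\zeta[v]^2dt$ and $I(v)^2$ are $O(\epsilon\Lambda)$, and (11) gives $Q(v)\ge\gamma_0\|v\|_2^2-C\epsilon\Lambda$.

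By (21) and (22), the increment of the cost is bounded below by each of
$$\tfrac12\gamma_0\|v\|_2^2-C\sqrt\epsilon\,\Lambda\qquad\text{and}\qquad D-C\|v\|_2^2-C\sqrt\epsilon\,\Lambda .$$
A suitable convex combination is at least $(\gamma_1-C\sqrt\epsilon)\Lambda$, with $\gamma_1>0$. This is nonnegative for small $\epsilon$. ∎

**Theorem 1.** *If (B1)–(B5) hold, then (H$_\sigma$) holds for every $\sigma\ge\sigma_0$.*

*Proof.* We use the linearization of Robinson (1980) on a set of equi-Lipschitz functions, as in Dontchev and Hager (1998).

By Lemma 1(ii), near the reference point $w$ is stationary for $(\widetilde{\mathrm O})_h$ exactly when $\delta w$ solves (14) with the residual $r=\mathcal N(w,h)$ defined as follows. We put $r_4(0)=-\delta h_4(0)$. The functions $r_1,r_2,r_3,\dot r_4$ are
$$\Psi(t,w,h)-\Psi(t,\hat w,\hat h)-\Psi_w(t,\hat w,\hat h)\delta w,\qquad \Psi=\widetilde{\mathcal H}_x,\ \widetilde{\mathcal H}_u,\ f,\ g,$$
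respectively. Each $\Psi$ is a $C^2$ function of $(t,w,h_1,h_2,h_3,\dot h_4)$.

Fix $\sigma\ge\sigma_0$. By (3) and the chain rule, near the reference point
$$\|\mathcal N(w,h)\|_H=o(1),\qquad \|\mathcal N(w,h)-\mathcal N(w',h')\|_Z\le o(1)\|w-w'\|+C\|h-h'\|_Z. \tag{23}$$
Choose $\tau$ small, and then $\theta$ small. By Lemma 6, $w\mapsto\hat w+\Sigma(\mathcal N(w,h))$ is a contraction of the complete set $\{w\in W_\sigma:\|\delta w\|\le\tau\}$ into itself. Its fixed point $w_h$ satisfies (4).

By Lemma 5, $w_h$ is the only stationary point of $(\mathrm O)_h$ in this set, and it satisfies (B1)–(B5). Proposition 1, applied at $w_h$, shows that it gives a local solution.

Since (B1)–(B5) hold at every $w_h$, it suffices to prove differentiability at $\hat h$. By (4) and (23), $\mathcal N(w_{\hat h+sd},\hat h+sd)=sr+o(s)$ in $Z$, where $r$ depends only on $d$. Parts (i) and (iii) of Lemma 6 complete the proof. ∎

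## 5. Necessary conditions for stability and sensitivity

We first prove the usual second order necessary conditions under the weaker qualification (B2).

**Lemma 7.** *If $(\hat x,\hat u)$ is a local solution and (B1), (B2) hold, then $R\ge0$ on $[0,1]$, and $Q(v)\ge0$ whenever $\zeta[v]=0$ on $M$.*

*Proof.* We use two kinds of variations:

- $v_\epsilon=v$, where $v$ is bounded and $\zeta[v]=0$ near $M$ in $U_*$;
- $v_\epsilon=v\operatorname{sgn}\sin(t/\epsilon^2)$, where $v$ is smooth. Here $\|y[v_\epsilon]\|_\infty=O(\epsilon^2)$ and $Q(v_\epsilon)\to\int\langle v,Rv\rangle dt$.

In both cases, for bounded $v_2$, the control $\hat u+\epsilon v_\epsilon+\epsilon^2v_2$ produces
$$z=\hat z+\epsilon\zeta[v_\epsilon]+\epsilon^2(\psi+\zeta[v_2])+o(\epsilon^2)$$
uniformly. The function $\psi\in W^{1,\infty}$ is independent of $\epsilon$ and $v_2$.

Take $v_2=-G(\psi+\lambda)$, with a constant $\lambda>0$. Then $z=\hat z-\lambda\epsilon^2+o(\epsilon^2)$ near $M$ in $U_*$. In the transversal case $z$ is also increasing near $1$. So the pair is feasible for small $\epsilon$, and (5) gives
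$$0\le\tfrac12Q(v_\epsilon)+\lambda\hat\eta((0,1])+o(1).$$
Let $\epsilon\to0$ and then $\lambda\to0$. Lemma 2(ii) extends the inequality for $Q$ to all the required $v$. ∎

From now on, (L$_\sigma$) holds for some $\sigma>\hat\sigma$. Every $h$ in its ball satisfies $z_h(0)<0$, since otherwise a slightly smaller $h_4$ would give an infeasible problem. In particular, (B1) holds.

**Lemma 8.** *Let $h$ be in the ball and $d=(0,d_2,0,d_4)\in H$. Let $(y,v,\pi,k)$ be a weak cluster point of $(w_{h+sd}-w_h)/s$ as $s\downarrow0$. With all coefficients and sets formed at $w_h$, we have $y=y[v]$, $\|v\|_2\le\ell\|d\|_Z$, $\zeta[v]=d_4$ on $S$, and*
$$Q(v,v')+\int_0^1k\,\dot\zeta[v']\,dt=\int_0^1\langle d_2,v'\rangle dt\qquad(v'\in L^2). \tag{24}$$

*Proof.* Cluster points exist by (4), which also gives the bound. By (3) and (4), the Taylor remainders in the state equation and in (1) are $o(s)$ in $L^2$. Passing to the limit and eliminating $\pi$ gives $y=y[v]$ and (24).

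Along the chosen sequence, $(z_{h+sd}-z_h)/s$ converges uniformly to $\zeta[v]-d_4$. These quotients are nonpositive on $S$ and nonnegative on $\operatorname{supp}\eta_{h+sd}$. Lemma 1(i) gives $\zeta[v]=d_4$ on $S$. ∎

**Lemma 9.** *Condition (B2) holds.*

*Proof.* Let $t_0<1$ be a Lebesgue density point of $S_h=\operatorname{supp}\eta_h$. Apply Lemma 8 with $d_2=0$ and $d_4=\int_0^t\psi_\delta$, where $\psi_\delta$ is given by (10). Then $a_hy+b_hv=\psi_\delta$ a.e. on $S_h$, and $y$ is bounded uniformly in $\delta$. Take $L^2$ norms on $S_h\cap[t_0,t_0+\delta]$ and let $\delta\to0$. This gives
$$|b_h(t_0)|\ge1/\ell. \tag{25}$$

Now let $t_1\in T$. Choose a smooth $\psi\ge0$ supported near $t_1$, with $\psi(1)=0$. Require $\psi(t_1)>0$ if $t_1<1$, and $\dot\psi(1)<0$ if $t_1=1$. For $h=\hat h-(0,0,0,\epsilon\psi)$ with small $\epsilon>0$, the reference pair is infeasible.

If $S_h$ missed $\{\psi>0\}$, then $w_h$ would also be stationary for $\hat h$, and uniqueness would give $w_h=\hat w$. So $S_h$ meets $\{\psi>0\}$. It does so in positive measure, because $\eta_h$ is absolutely continuous there. Apply (25), let $\epsilon\to0$, and shrink the support of $\psi$. We obtain $|b(t_1)|\ge1/\ell$.

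Suppose that the second part of (B2) fails. Then $\zeta[v](1)=0$ whenever $\zeta[v]=0$ on $T$. The construction of $G_0$ in Lemma 2 uses only what we have already proved. Choose $k\in L^2$ such that
$$\psi(1)-\zeta[G_0\psi](1)=\int_0^1k\dot\psi\,dt\qquad(\psi\in W^{1,2},\ \psi(0)=0).$$
If $\psi=0$ on $T$, the left side equals $\psi(1)$. Thus $k$ is locally constant off $T$ and equals $1$ near $t=1$. If $\psi=\zeta[v]$, the left side vanishes. Thus
$$B^*\pi+b^*k=0,\qquad\text{where } -\dot\pi=A^*\pi+a^*k,\quad\pi(1)=0.$$
Since $b\neq0$ near $T$, these equations show first that $k$ is bounded, and then that $k$ and $\dot\pi$ are Lipschitz.

Put $k_0(t)=1+\int_t^1|\dot k|$. Both $k_0+k$ and $k_0-k$ are tails of nonnegative measures on $M$. Hence both points
$$\big(\hat x,\ \hat u,\ \hat p\pm\epsilon\pi,\ \hat\kappa+\epsilon(k_0\pm k)\big)$$
are stationary for $\hat h+\epsilon(a^*k_0,b^*k_0,0,0)$. For small $\epsilon$ they lie in $W_\sigma$, which contradicts uniqueness. ∎

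**Lemma 10.** *Condition (B3) holds.*

*Proof.* By Lemmas 7 and 9, $R\ge0$. Suppose that $t_0\notin N$ and $R(t_0)e=0$ for a unit vector $e$. Choose its sign so that $b_0:=b(t_0)e\ge0$. Fix $0<\theta'<\theta/2$. We perturb only $h_2$.

Suppose first that all the sets $F_j=\{t:|t-t_0|<1/j,\ \hat\nu(t)<1/j\}$ have positive measure. Take $\delta h_2=\theta'e\int_0^t1_{F_j}$. These parameters lie in the ball and tend to $\hat h$ in $Z$. Multiplying (6) by $e$ gives, a.e. on $F_j$,
$$\theta'+o(1)=b_0(\hat\nu-\nu)\le b_0/j,$$
which is impossible for large $j$.

Otherwise $t_0=1$ and $\hat\kappa(1)=0$. Take $\delta h_2=-\theta'e\,(t-1+s)^+$. By (4) and (3),
$$\|\delta w\|=O(s^{3/2}),\qquad \|\delta w\|_\infty=O(s).$$
Expand $\mathcal H_u=0$ at $t=1$ and multiply by $e$. Since $\delta p(1)=0$ and $\delta x(1)=O(s^{3/2})$, we get
$$b_0\kappa(1)=-\theta's+O(s^{3/2}).$$
This contradicts $b_0\kappa(1)\ge0$. ∎

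**Lemma 11.** *Conditions (B4) and (B5) hold.*

*Proof.* For (B4) we pass to strict complementarity, as Malanowski (2007a) does, but we use the whole support of the multiplier. Add to $\hat h_4$ a small smooth nonnegative function whose zero set is $S$. This preserves $\hat w$, $Q$ and $\mathcal E$, and (L$_\sigma$) holds on a smaller ball. So we may assume $M=S$. Lemmas 7 and 9 then give $Q\ge0$ on $\mathcal E$.

Apply Lemma 8 with $d_4=0$, so that $v\in\mathcal E$. If $\zeta[v']$ vanishes near $M$ in $U_*$, then (2) and Lemma 1(ii) show that the term containing $k$ in (24) is zero. By Lemma 2(ii),
$$Q(v,v')=\int_0^1\langle d_2,v'\rangle dt\qquad(v'\in\mathcal E).$$
The Cauchy–Schwarz inequality for $Q$ yields
$$\Big(\int_0^1\langle d_2,v'\rangle dt\Big)^2\le Q(v)Q(v')\le\ell\|d_2\|_2^2\,Q(v').$$
Letting $d_2\to v'$ in $L^2$ proves (B4), with $\gamma=1/\ell$.

For (B5), return to the original parameter. Take small constants $\bar x,\bar u,\bar p,\bar\kappa$, with $\bar\kappa=0$ if $\hat\kappa(1)=0$, and put
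$$w=\big(\hat x+t\bar x,\ \hat u+\bar u,\ \hat p+(1-t)\bar p,\ \hat\kappa+\bar\kappa\big).$$
Set $h_3=f_0(x,u)-\dot x$ and $h_4=\vartheta_0(x)-\hat z$, and determine $h_1,h_2$ from (1). Then $h$ is close to $\hat h$ in $H$, and $w\in W_\sigma$ is stationary. Hence $w=w_h$ gives a local solution. By Lemmas 3 and 7, $\mathcal H_{uu}(w(t))\ge0$ for all $t$.

If $\hat\kappa(1)>0$, this proves (B5) for $t$ bounded away from $0$. If $\hat\kappa(1)=0$, it proves (B5) for $t$ bounded away from both endpoints, where a change of $\kappa$ can be replaced by a change of $p$. The omitted endpoints do not belong to $N$. Near them, (B5) follows from (B3) by continuity. ∎

Together with Theorem 1, these lemmas give the characterization.

**Theorem 2.** *Under (I) and (II), the following statements are equivalent:*

*(a) (L$_\sigma$) holds for some $\sigma>\hat\sigma$;*

*(b) (H$_\sigma$) holds for all sufficiently large $\sigma$;*

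*(c) conditions (B1)–(B5) hold.*

We call the reference point *stable* when these statements hold.

**Remark 2.** The restriction to large $\sigma$ is needed even under (A1)–(A4). Take $\varphi_0=u^2/2$, $f_0=u$, $\vartheta_0=x$, $\hat h=(0,0,0,(t-\frac12)^2)$ and $\hat w=0$. Lowering $h_4$ by a small constant creates a contact set of positive measure on which $\dot u=2$. So (L$_\sigma$) fails for $\sigma<2$.

## 6. Examples and a complexity bound

**Example 1: (A3) is not necessary.** Let $n=m=1$, $\varphi_0=u^4/4$, $f_0=u$ and $\vartheta_0=x$. Put
$$\hat u=(\tfrac12-t)^+,\quad \hat x=\int_0^t\hat u,\quad \hat p=0,\quad \hat\kappa=1+\min(\tfrac34,1-t),$$
$$\hat h=\Big(0,\ \hat u^3+\hat\kappa,\ 0,\ \hat x+\big((\tfrac14-t)^+\big)^2\Big).$$
This is a stationary point of a strictly convex problem, so it gives the unique global solution. We have $M=T=S=[\frac14,1]$, $N=(\frac14,1]$, $b=1$ and $R=3\hat u^2$.

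Elements of $\mathcal E$ vanish a.e. on $S$, and $R\ge3/16$ off $N$. Also $\mathcal H_{uu}=3u^2\ge0$ everywhere. Thus (B1)–(B5) hold, although $R=0$ on $[\frac12,1]$.

Conditions (A1), (A2) and (A4) hold as well. So they do not imply (A3), contrary to Lemma 3 in Malanowski (2007a).

**Example 2: (A2) is not necessary.** Let $n=2$, $m=1$, $\varphi_0=u^2/2$, $f_0=(x_2+1,u)$, $\vartheta_0=x_1$ and $\hat h=(0,0,0,\frac23)$. The stationary point is given by
$$\hat u=t-1,\qquad \hat p=(0,1-t),\qquad\hat\kappa=1.$$
Since $\dot{\hat z}\ge\frac12$ and $\hat z(1)=0$, we have $M=\{1\}$ and $T=\emptyset$. Moreover, $\zeta[v](1)=\int_0^1(1-t)v\,dt$, $\mathcal H_{uu}=1$ and $Q(v)=\|v\|_2^2$.

Thus (B1)–(B5) hold, although $b\equiv0$. The necessity argument in Malanowski (2007a) uses an interval inside the contact set, and here there is none.

**Example 3: (A4) is not necessary.** Let $\Gamma\subset[\frac14,\frac34]$ be a Cantor set that contains both endpoints and whose nonempty relatively open subsets have positive measure. Take $n=m=1$, $\varphi_0=\frac12u^2-2x^2$, $f_0=u$, $\vartheta_0=x$, and
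$$\hat x=\hat u=\hat p=0,\quad \hat\kappa(t)=|\Gamma\cap[t,1]|,\quad \hat h=\Big(0,\ \hat\kappa,\ 0,\ \big((\tfrac14-t)^+\big)^2\Big).$$
Then (A1)–(A3) hold, $S=\Gamma$, and $Q(v)=\int_0^1(v^2-4y^2)dt$.

On $\mathcal E$ we have $y(0)=y(\frac14)=y(\frac34)=0$. Poincaré's inequality gives $Q(v)\ge(1-\pi^{-2})\|v\|_2^2$, and (B1)–(B5) hold. However, every $N_\alpha$ is empty and $\hat\kappa(1)=0$. So (A4) demands coercivity on all of $L^2$, whereas $Q(1)=-\frac13$.

**Remark 3.** The factor $1-t$ in (B5) cannot be dropped. In Example 1, add a state with $\dot x_2=u^2$, add $x_2$ to $\varphi_0$, and add $2(1-t)\hat u$ to $\hat h_2$. Then $\hat p_2=1-t$ and $\mathcal H_{uu}=3u^2+2p_2$. Conditions (B1)–(B5) hold, but $\mathcal H_{uu}$ takes negative values arbitrarily close to $\hat w(1)$.

Conditions (B1)–(B4), like (A1)–(A4), involve only derivatives of the data along the reference trajectory. Our last result shows that no list of such conditions can characterize stability.

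**Theorem 3.** *Consider problems $(\mathrm O)_h$ with a scalar control, linear dynamics and a linear state constraint, whose reference pair is the unique global solution and satisfies (A1), (A2) and (A4).*

*(i) There are two such problems with the same $f_0,\vartheta_0,\hat h,\hat w$, of which exactly one is stable. Their costs are $C^\infty$ and have the same derivatives of all orders at every point of the reference trajectory.*

*(ii) With the state dimension as part of the input, deciding stability is co-NP-hard. This holds for polynomial $\varphi_0$ of degree at most six and explicitly given piecewise polynomial $\hat h,\hat w$, all with rational coefficients.*

*Proof.* Add to Example 1 states $\xi\in\mathbb R^q$ whose components of $f_0$ are zero. Extend $\hat h$ and $\hat w$ by zeros, and take
$$\varphi_0=\tfrac14u^4+P(\xi)u^2,\qquad P\in C^\infty,\quad P(0)=0,\quad DP(0)=0.$$
At the reference parameter every trajectory has $\xi\equiv0$. So the reference pair remains the unique global solution, and $\hat w$ remains stationary. The objects $R,Q,\zeta[\cdot]$ are unchanged. Hence (A1), (A2), (A4) and (B1)–(B4) hold for every $P$.

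Now $\mathcal H_{uu}=3u^2+2P(\xi)$, and $\hat u=0$ on $[\frac12,1]$. By Theorem 2,
$$\hat w\text{ is stable}\iff P\ge0\text{ near }0 .$$

For (i), take $q=1$ and $P(\xi)=\pm\exp(-1/\xi^2)$, with $P(0)=0$.

For (ii), take $P(\xi)=\sum_{i,j}C_{ij}\xi_i^2\xi_j^2$, where $C$ is a symmetric integer matrix. Stability is then equivalent to copositivity of $C$, that is, to $\langle\lambda,C\lambda\rangle\ge0$ for all $\lambda\ge0$. Deciding copositivity is co-NP-complete (Murty and Kabadi, 1987). ∎
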